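\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\qed}{\hfill\mbox{\rule{1.6mm}{3.5mm}}}
\DeclareMathOperator{\med}{median}

\newtheorem{theo}{Theorem}
\newtheorem{lm}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title{A short proof of the bound on the cost of uncertainty\\ in keyword auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Singh, Roychowdhury, Bradonji\'c and Rezaei on
exploration in sponsored search. Their mechanism rotates the top $n$ advertisers through the top
$L$ slots. Their theorem bounds the {\it cost of uncertainty}, the fraction of revenue that this
rotation loses, for separable click-through rates and at the minimum {\it symmetric Nash
equilibrium}. The original proof evaluates each advertiser's total click-through rate and then
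estimates the differences of these totals in five ranges. We never evaluate the totals. Outside
the top $L$ slots, an advertiser's slot is the median of three numbers, and this lets us match
the $n$ impressions of two consecutive advertisers so that all but at most $2L$ of the pairs lie
in consecutive slots. The theorem follows from this count, with the same constant and in a
slightly stronger form. The same count gives their bound for the truthful variant with
non-separable click-through rates.
\end{abstract}

\section{Introduction}
\label{intro}

\subsection{Preliminary Background}

A search engine sells the advertising {\it slots} on a results page by auction. In the
{\it generalized second price} auction ({\bf GSP}), each bid is multiplied by a quality score,
the slots are filled in the order of these products, and each advertiser pays per click the least
bid that would keep her rank. The usual solution concept is the {\it symmetric Nash equilibrium}
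(SNE) of Varian \cite{Var07}, called locally envy-free equilibrium by Edelman, Ostrovsky and
Schwarz \cite{EOS07}.

Quality scores have to be learned from clicks, and low ranked ads get few clicks. Singh,
Roychowdhury, Bradonji\'c and Rezaei \cite{SRBR07} therefore proposed the mechanism
{\bf Exp-GSP}, in which the top $n$ bidders take turns in the top $L$ slots. Their main result
\cite[Theorem 8]{SRBR07} compares the two mechanisms at their minimum SNE when the click-through
rates (CTRs) are separable. It says that the revenue lost per impression is at most
\[
1-\min\{1,c\}\Bigl(1-\frac{2L}{n}\Bigr)
\]
times what the top $n$ bidders pay in {\bf GSP}. Here $c$, defined in Equation \ref{c} below,
measures how much the gap between the CTRs of consecutive slots can shrink $L$ slots further down.

\subsection{The need for a simpler proof}

Equilibrium payments are nonnegative combinations of the gaps between the CTRs of consecutive
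ranks, so the work lies in bounding these gaps under rotation. This is done in \cite{SRBR07} in
three stages. The total CTR of a rotating bidder is written out in three ranges of ranks, with the
derivation left to the reader. Consecutive totals are then subtracted, range by range. Finally the
differences are collected in a table of five cases, and each case is estimated. The quantity
$n-2L$ appears only at the end, as a common lower bound for the rows of the table. We show that it
can be counted directly, which makes these three stages unnecessary.

\subsection{Results in this paper and related work}

The closest work is \cite{SRBR07}, which contains the only earlier proof that we know of. The
mechanism and the bounds are theirs. So are two ideas that we keep: treating {\bf Exp-GSP} as a
{\bf GSP} auction with {\it effective} CTRs, and comparing the revenues one gap at a time. The
formula for the equilibrium payments is due to \cite{Var07,EOS07}, and the truthful payment rule
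of Section \ref{var} to Aggarwal, Goel and Motwani \cite{AGM06}. Decomposing a position auction
along its gaps is a standard device; see for example \cite{CHN16}. Our contribution is the proof of
the gap bound, by an elementary coupling of consecutive ranks.

Other ways of adding exploration to {\bf GSP} have been studied. Wortman et al.\ \cite{WVLL07}
analyze a randomized scheme designed to leave the advertisers' bids undisturbed, and Jeunen, Koepke
and Wang \cite{JKW26} perturb the scores at random and estimate the cost from auction logs. These
mechanisms differ from the one considered here.

The results, in the order in which they appear, are as follows.

\begin{enumerate}
\item In Section \ref{mech} we recall {\bf Exp-GSP}.

\item In Section \ref{incentive} we express a bidder's slot as a median (Lemma \ref{slot}) and
obtain the gap bound by one count (Lemma \ref{gap}). These two lemmas replace the three stages
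described above.

\item In Section \ref{revsec} we deduce the bound on the cost of uncertainty, for separable CTRs at
the minimum SNE (Theorem \ref{cou}). The argument charges the loss to the top $n-1$ bidders rather
than the top $n$. It also needs none of the restrictions $n\le\min\{K+1,K+L\}$ and $2L<n$, where
$K$ is the number of slots, under which \cite{SRBR07} analyzes the equilibria.

\item In Section \ref{var} we obtain the bound for the truthful variant with non-separable CTRs
\cite[Theorem 15]{SRBR07} from the same count.
\end{enumerate}

All proofs are in the Appendix, and none uses a result of \cite{SRBR07}. For completeness the
Appendix also proves the standard payment formula, which \cite{SRBR07} takes from the literature.

\section{The exploration based Generalized Second Price mechanism}
\label{mech}

{\bf Notation:}
There are $N$ bidders and $K\le N$ slots. Bidder $i$ has a value $v_i\ge0$ per click, a relevance
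$e_i>0$ and a quality score $q_i>0$, which need not equal $e_i$. Until Section \ref{var} the CTRs
are {\it separable}: in slot $j$ her ad is clicked with probability $e_i\gamma_j$, where
$\gamma_1>\dots>\gamma_K>0$. We add dummy slots with $\gamma_j=0$ for $j>K$, so that everyone has a
slot. The {\it gaps} are
\[
\Delta_j=\gamma_j-\gamma_{j+1}\ge0 .
\]
Put $w_i=q_iv_i$ and $w_{N+1}=0$. We number the bidders so that $w_1\ge\dots\ge w_N$, and use the
same numbering in both mechanisms.

\medskip\noindent
{\bf Explore slots and tuning parameters:}
The auctioneer fixes integers $1\le n\le N$ and $0\le L\le\min\{n,K\}$. Slots $1,\dots,L$ are the
{\it explore slots}. One set of bids is used for $n$ impressions, called {\it steps}.

\medskip\noindent
{\bf The Exp-GSP Mechanism \cite{SRBR07}:}
\begin{itemize}
\item {\bf Ranking Bidders:} Each bidder $i$ submits a bid $b_i\ge0$. Ranks $1,\dots,N$ are given
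in decreasing order of the {\it scores} $q_ib_i$, with ties going to the smaller index. We write
$r_k$ for the score at rank $k$, and $r_{N+1}=0$.

\item {\bf Allocating Explore Slots:} In step $t=1,\dots,n$, the top $n$ ranks are arranged in the
list
\[
[\,t,\ t+1,\ \dots,\ n,\ 1,\ \dots,\ t-1\,].
\]
The rank in {\it place} $p\le L$ of this list gets slot $p$, and is called {\it explore-active}.

\item {\bf Allocating non-Explore Slots:} The other $N-L$ ranks fill slots $L+1,\dots,N$ in
increasing order.

\item {\bf Payments:} If bidder $i$ has rank $k$, she pays $r_{k+1}/q_i$ per click in every step.
\end{itemize}

\noindent
{\bf Nomenclatures:}
{\bf GSP} is the case $n=1$, $L=0$. A bidder's {\it rank} is fixed by the bids, whereas her
{\it place} in the list and her {\it slot} on the page depend on the step. Each rank $j\le n$
visits each of the $n$ places exactly once. Each rank $j>n$ stays in slot $j$ throughout.

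\section{Incentive properties}
\label{incentive}

\begin{defn}
{\bf Effective Click-Through Rates \cite{SRBR07}:} For $j\le N$, the effective position based CTR
$\theta_j$ is the sum, over the $n$ steps, of the $\gamma$-value of the slot given to rank $j$. We
set $\theta_{N+1}=0$.
\end{defn}

The idea of our proof is to index this sum by place instead of by step. The allocation then has a
simple description: outside the explore slots, rank $j$ gets the slot in the interval $[j,j+L]$
that is nearest to its place.

\begin{lm}
\label{slot}
When rank $j\le n$ is in place $p$, its slot is
\[
\sigma(j,p)=\begin{cases} p & \text{if } p\le L,\\ \med(j,\,p,\,j+L) & \text{if } p>L.\end{cases}
\]
\end{lm}

For example, with $n=7$ and $L=2$, ranks $3$ and $4$ compare as follows.
\[
\begin{array}{l|ccccccc}
\text{place } p & 1&2&3&4&5&6&7\\ \hline
\text{slot of rank } 3 & 1&2&3&4&5&5&5\\
\text{slot of rank } 4 & 1&2&4&4&5&6&6\\ \hline
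\text{difference of $\gamma$-values} & 0&0&\Delta_3&0&0&\Delta_5&\Delta_5
\end{array}
\]
In general, ranks $j$ and $j+1$ get the same slot on two blocks of at most $L$ places each, and
every other place contributes $\Delta_j$ or $\Delta_{j+L}$. To compare these two gaps, let
\begin{equation}
\label{c}
c=\min_{1\le j<n-L}\frac{\Delta_{j+L}}{\Delta_j},
\qquad
\lambda=\min\{1,c\}\Bigl(1-\frac{2L}{n}\Bigr)\le 1 .
\end{equation}
Ratios $0/0$ are left out, and an empty minimum is $+\infty$.

\begin{lm}
\label{gap}
The sequence $(\theta_j)$ is nonincreasing, and
\[
\frac{\theta_j-\theta_{j+1}}{n}\ \ge\
\begin{cases}\lambda\Delta_j & \text{if } 1\le j<n,\\ \Delta_j & \text{if } n\le j\le N.\end{cases}
\]
\end{lm}

We now turn to the equilibria. At rank $k$, bidder $i$ has expected payoff
$\frac{e_i}{q_i}\,x_k(w_i-r_{k+1})$, where $x=\gamma$ in {\bf GSP} and $x=\theta$ in {\bf Exp-GSP}.
A bid profile is an {\bf SNE} if no bidder prefers another rank at its current price, that is,
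\begin{equation}
\label{sne}
x_k(w_i-r_{k+1})\ \ge\ x_j(w_i-r_{j+1})
\qquad\text{for all $j\le N$, whenever bidder $i$ has rank $k$.}
\end{equation}
We use the standard description of the least such profile, stated here so as to allow equal CTRs.

\begin{theo}[\cite{Var07,EOS07}]
\label{minsne}
Let $x_1\ge\dots\ge x_N\ge x_{N+1}=0$, and put
\begin{equation}
\label{P}
P_k(x)=\sum_{j=k}^{N}(x_j-x_{j+1})\,w_{j+1}.
\end{equation}
Every SNE has $x_kr_{k+1}\ge P_k(x)$ for all $k\le N$. There is an SNE in which, for all $k\le N$,
bidder $k$ has rank $k$ and equality holds.
\end{theo}

The latter is the {\it minimum SNE}, the solution concept of \cite{SRBR07}. In it the expected
payment of bidder $i$ is $\frac{e_i}{q_i}P_i(x)$.

\section{Revenue comparison and the cost of uncertainty}
\label{revsec}

At the minimum SNE, the revenue of {\bf GSP} from its top $l$ bidders, its total revenue, and the
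revenue of {\bf Exp-GSP} over its $n$ steps are respectively
\[
R_0^l=\sum_{i=1}^{l}\frac{e_i}{q_i}P_i(\gamma),\qquad
R_0=R_0^N,\qquad
R=\sum_{i=1}^{N}\frac{e_i}{q_i}P_i(\theta).
\]

\begin{defn}
{\bf Cost of uncertainty \cite{SRBR07}:} For $R_0>0$, this is the ratio
$\rho=(R_0-\frac1nR)/R_0$.
\end{defn}

Substituting Lemma \ref{gap} into Equation \ref{P} gives the main theorem.

\begin{theo}
\label{cou}
Let the CTRs be separable, let $1\le n\le N$ and $0\le L\le\min\{n,K\}$, and let
$\lambda=\min\{1,c\}(1-\frac{2L}{n})$ with $c$ as in Equation \ref{c}. If both mechanisms are at
their minimum SNE and $R_0>0$, then
\[
\rho\ \le\ (1-\lambda)\,\frac{R_0^{\,n-1}}{R_0}
\ \le\ (1-\lambda)\,\frac{R_0^{\min\{n,K\}}}{R_0}
\ \le\ 1-\lambda .
\]
\end{theo}

The last two bounds on $\rho$ are Theorem 8 of \cite{SRBR07}. Since the $q_i$ are arbitrary
positive numbers, the statement also covers the weighted ranking rules mentioned there.

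Equality can hold throughout. Take $N=K=n\ge3$, $L=1$ and $\gamma_j=(n+1-j)/n$ for $j\le n$, so
that $c=1$. For $j<n$, ranks $j$ and $j+1$ get the same slot in places $1$ and $j+1$, and each other
place contributes $1/n$. Thus $\theta_j-\theta_{j+1}=(n-2)\Delta_j$. As $w_{n+1}=0$, we get
$R=(n-2)R_0$ and $\rho=2/n=1-\lambda$.

\section{A variation of Exp-GSP: truthful implementation and non-separable click-through rates}
\label{var}

Now let bidder $i$ have arbitrary CTRs $c_{i,1}>\dots>c_{i,K}>0$, with $c_{i,j}=0$ for $j>K$. Define
$\tilde c_{i,j}$ in the same way as $\theta_j$, from the sequence $(c_{i,j})_j$ in place of
$(\gamma_j)_j$. Fix the bids, and in this section number the bidders by rank. The {\bf Laddered}
auction \cite{AGM06} and its exploring version {\bf Exp-Laddered} \cite{SRBR07} allocate as
{\bf GSP} and {\bf Exp-GSP} do, but the expected payments of bidder $i$ are respectively
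\begin{equation}
\label{ladder}
\sum_{j=i}^{N}(c_{i,j}-c_{i,j+1})\frac{r_{j+1}}{q_i}
\qquad\text{and}\qquad
\sum_{j=i}^{N}(\tilde c_{i,j}-\tilde c_{i,j+1})\frac{r_{j+1}}{q_i}.
\end{equation}
These payments are designed to make bidding truthful, so the two revenues are compared at the same
bids. The following is Theorem 15 of \cite{SRBR07}.

\begin{theo}
\label{cout}
Let $R_0>0$ and $R$ be the revenues of {\bf Laddered} and {\bf Exp-Laddered} at a common bid
profile, for example the truthful one. With the conventions of Equation \ref{c}, let
\[
c'=\min_{1\le i\le j<n-L}\ \frac{c_{i,j+L}-c_{i,j+L+1}}{c_{i,j}-c_{i,j+1}} .
\]
Then $(R_0-\frac1nR)/R_0\le 1-\min\{1,c'\}(1-\frac{2L}{n})$.
\end{theo}

\section{Concluding remarks}

Matching impressions by place explains each part of the bound of \cite{SRBR07}. The price of rank
$j$ over rank $j+1$ comes from the places at which rank $j$ gets the better slot. Rotation removes
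this advantage at the $L$ explore places, and at no more than $L$ further places, which accounts
for $1-2L/n$. At the remaining places the advantage is either unchanged or moved $L$ slots down the
page, which accounts for $\min\{1,c\}$. The argument is specific to this rotation. It does not
address the question, raised in \cite{SRBR07}, of which exploration mechanism loses the least
revenue for the information it gathers.

\section*{Appendix}

{\bf Proof of Lemma \ref{slot}:}
For $p\le L$ this is the rule for explore slots, so let $p>L$. Ranks $1,\dots,j-1$ are all shown
above rank $j$. A rank numbered more than $j$ is shown above it exactly when that rank is in one of
the first $L$ places. Read backwards from place $p$, the list is an initial segment of
$j,j-1,\dots,1,n,n-1,\dots,j+1$. So the ranks numbered more than $j$ that come before place $p$
fill exactly the first $\max\{p-j,0\}$ places. Hence the slot of rank $j$ is
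$j+\min\{L,\max\{p-j,0\}\}=\med(j,p,j+L)$. \qed

\bigskip\noindent
{\bf Proof of Lemma \ref{gap}:}
Let $j<n$. Ranks $j$ and $j+1$ each visit every place once, so
\[
\theta_j-\theta_{j+1}=\sum_{p=1}^{n}\bigl(\gamma_{\sigma(j,p)}-\gamma_{\sigma(j+1,p)}\bigr).
\]
If $p\le L$ or $j<p\le j+L$, both slots equal $p$ by Lemma \ref{slot}, and the term is zero. At
least $n-2L$ places remain. At each of them, either $p\le j$ and the term is $\Delta_j$, or $p>j+L$
and the term is $\Delta_{j+L}$. In the second case $j<n-L$, because $p\le n$. So by Equation \ref{c}
every remaining term is at least $\min\{1,c\}\Delta_j\ge0$. The sum is therefore nonnegative and at
least $n\lambda\Delta_j$.

If $j\ge n$, rank $j$ is never shown below slot $j$, so $\theta_j\ge n\gamma_j$, while
$\theta_{j+1}=n\gamma_{j+1}$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{cou}:}
The sequence $\theta$ is nonincreasing, so Theorem \ref{minsne} applies to it. Since $\lambda\le1$,
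Lemma \ref{gap} and Equation \ref{P} give $\frac1nP_i(\theta)\ge\lambda P_i(\gamma)$ for $i<n$, and
$\frac1nP_i(\theta)\ge P_i(\gamma)$ for $i\ge n$. Hence
\[
R_0-\frac1nR=\sum_{i=1}^{N}\frac{e_i}{q_i}\Bigl(P_i(\gamma)-\frac1nP_i(\theta)\Bigr)
\le(1-\lambda)R_0^{\,n-1}.
\]
Finally $R_0^{\,n-1}\le R_0^{\,n}=R_0^{\min\{n,K\}}\le R_0$, because $P_i(\gamma)$ is nonnegative
and vanishes for $i>K$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{cout}:}
Put $\lambda'=\min\{1,c'\}(1-\frac{2L}{n})\le1$. At a given index $j$, the proof of Lemma \ref{gap}
uses the constant $c$ only through the inequality $\Delta_{j+L}\ge\min\{1,c\}\Delta_j$ at that same
index, and only when $j<n-L$. It therefore applies to the sequence $(c_{i,j})_j$, with the constant
$c'$, at every index $j\ge i$. This gives
$\tilde c_{i,j}-\tilde c_{i,j+1}\ge n\lambda'(c_{i,j}-c_{i,j+1})$ for $i\le j\le N$. Substituting in
Equation \ref{ladder} and summing over $i$, we get $R\ge n\lambda'R_0$. \qed

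\bigskip\noindent
{\bf Proof of Theorem \ref{minsne} (standard, included for completeness):}
Write $P_k=P_k(x)$ and $P_{N+1}=0$. Since $x$ and $w$ are nonincreasing,
\begin{equation}
\label{sandwich}
(x_j-x_k)\,w_k\ \le\ P_j-P_k\ \le\ (x_j-x_k)\,w_{j+1}\qquad (1\le j<k\le N+1).
\end{equation}

Take any SNE. We show $x_jr_{j+1}\ge P_j$ by downward induction on $j$. For $j=N$ both sides are
zero. For $j<N$, one of the bidders $1,\dots,j+1$ has a rank $k>j$. Her condition (\ref{sne}), the
induction hypothesis and (\ref{sandwich}) give
\[
x_jr_{j+1}\ \ge\ x_kr_{k+1}+(x_j-x_k)w_{j+1}\ \ge\ P_k+(P_j-P_k)=P_j .
\]

For existence, put $r_1=w_1$ and $r_{j+1}=P_j/x_j$, or $r_{j+1}=0$ if $x_j=0$. By (\ref{sandwich})
with $k=N+1$, in both cases $x_jr_{j+1}=P_j$ and $0\le r_{j+1}\le w_{j+1}$. Thus $r_1\ge r_2$, and
for $j<N$,
\[
x_jr_{j+1}=(x_j-x_{j+1})w_{j+1}+x_{j+1}r_{j+2}\ \ge\ x_jr_{j+2}.
\]
So $r_{j+1}\ge r_{j+2}$, both being zero if $x_j=0$. The bids $b_i=r_i/q_i$ therefore give bidder
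$i$ rank $i$. For $j<k\le N$, the left inequality in (\ref{sandwich}) says that bidder $k$ does not
prefer rank $j$. The right one, with $w_{j+1}\le w_j$, says that bidder $j$ does not prefer rank
$k$. Hence these bids form an SNE. \qed

\end{document}
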